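# SHARP CONDITIONS FOR CONVERGENCE OF THE PARALLEL VARIABLE METRIC ALGORITHM ON QUADRATIC FUNCTIONALS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Straeter's parallel variable metric algorithm applies $p$ rank-one corrections per cycle along a fixed basis and then performs one line search. It is known to minimize a strongly positive quadratic functional with Hessian $A$ on a Hilbert space when the initial metric error $V^{(0)}-A^{-1}$ is semidefinite. This paper determines how far that hypothesis can be relaxed. The algorithm converges from every starting point, for every basis along which the corrections do not break down, if and only if $V^{(0)}-A^{-1}$ is semidefinite up to an operator of finite rank. A sharp asymptotic rate is found for that case.

It is also shown that convergence of the metrics does not imply convergence of the iterates. In infinite dimensions, for every such functional, every basis, and every $p\ge2$, there are initial metrics arbitrarily near $A^{-1}$ for which all later metrics are positive definite, uniformly bounded, and pointwise convergent to $A^{-1}$, while from an open set of starting points the iterates converge only weakly and the function values stay above the minimum.

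## INTRODUCTION

The parallel variable metric (PVM) algorithm of Straeter (ref. 1) corrects its metric along prescribed vectors instead of along its own steps, so that the required gradients can be computed simultaneously. Reference 1 proves two results for quadratic functionals in infinite dimensions. The metrics $V^{(n)}$ converge pointwise to $A^{-1}$ if they are uniformly bounded and no denominator vanishes (its theorem 8). The iterates converge if $\alpha I\le V^{(n)}\le\beta I$ for fixed $\alpha,\beta>0$ (its theorem 10). These bounds are verified there only when $V^{(0)}\ge A^{-1}$ or $V^{(0)}\le A^{-1}$.

Later parallel methods (refs. 2 and 3) were studied in finite dimensions. In that setting, Conn, Gould, and Toint (ref. 4) obtained convergence of the rank-one matrices without an ordering hypothesis, under conditions that include a safeguard on the denominators. The recent rates for greedy, random, and block corrections (refs. 5 and 6) again start from an ordered approximation. In Hilbert space, Stoer (ref. 7) showed that rank-two methods may converge only linearly, and Griewank (ref. 8) established local convergence of Broyden-like methods when the initial operator is accurate in norm. None of these results decides whether the PVM algorithm needs its ordering hypothesis.

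The following results are proved here for strongly positive quadratic functionals on an infinite-dimensional space, with exact line searches:

1. If $V^{(0)}-A^{-1}$ has finitely many positive or finitely many negative directions, and the corrections do not break down, then the metrics and the iterates converge. The asymptotic rate obtained is attained.
2. In every other case, and for every starting point except those at which $V^{(0)}$ already gives the Newton step, some orthonormal basis confines all the iterates to an arbitrarily small ball about that point.
3. Without breakdown, uniformly bounded positive semidefinite metrics always give weak convergence.
4. For $p\ge2$, weak convergence in result 3 cannot be replaced by norm convergence. This is so for every functional and every basis, even with positive definite metrics and with $V^{(0)}$ arbitrarily near $A^{-1}$.

Thus neither of the two bounds in theorem 10 of reference 1 can be omitted.

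Several ideas come from elsewhere. The part of results 1 and 2 that concerns the metrics resembles the work of Vainikko and Markus on invertible operators for which Galerkin's method converges in every basis (see ref. 9 for that theory). Result 1 uses Pontryagin's argument that a dense subspace contains a maximal negative subspace (ref. 10). Result 4 uses successive projections onto slowly turning lines, a device familiar from Hundal's example (ref. 11). There the sets can be designed freely, whereas here the lines must be produced by the rank-one corrections themselves. This is arranged with a Cauchy–Toeplitz matrix related to Babenko's conditional basis (ref. 12).

## SYMBOLS

| Symbol | Meaning |
|---|---|
| $A$ | bounded, self-adjoint, strongly positive operator |
| $D,\ D_j$ | metric errors $V^{(0)}A-I$ and $V_jA-I$ |
| $e^n$ | error $x^n-\tilde x$ of the $n$th iterate |
| $g$ | gradient of $J$ |
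| $H$ | real, separable, infinite-dimensional Hilbert space |
| $p$ | number of corrections per cycle |
| $Q_j$ | orthogonal projection onto $S_j^\perp$ |
| $S_j$ | span of $\sigma_1,\dots,\sigma_j$ |
| $S^\circ$ | set of $x$ with $(D\sigma,x)=0$ for all $\sigma\in S$ |
| $V_j,\ V^{(n)}$ | metric after $j$ corrections and after $n$ cycles |
| $\tilde x$ | minimizer of $J$ |
| $\Pi_y$ | orthogonal projection onto the span of $y$ |
| $r\otimes r$ | operator $x\mapsto(r,x)r$ |
| $\lVert x\rVert_A$ | $(x,Ax)^{1/2}$ |
| $\asymp$ | equality within positive absolute constant factors |

## THE PVM ALGORITHM ON A QUADRATIC FUNCTIONAL

Let $J(x)=J(\tilde x)+\frac12\|x-\tilde x\|_A^2$, let $V_0=V^{(0)}$ be bounded, self-adjoint, and strongly positive, and let $\{\sigma_j\}$ be a basis of $H$. Only linear independence and density of the span are used. The gradient differences are $y_j=A\sigma_j$, and the corrections are

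$$r_j=V_{j-1}y_j-\sigma_j,\qquad V_j=V_{j-1}-\frac{r_j\otimes r_j}{(r_j,y_j)}\tag{1}$$

A correction with zero denominator is skipped. Cycle $n$ sets $V^{(n)}=V_{np}$ and obtains $x^{n+1}$ by minimizing $J$ over the points $x^n-\alpha V^{(n)}g(x^n)$ with $\alpha$ real. No stopping test is applied. The algorithm is said to *stall* if $\lim J(x^n)>J(\tilde x)$.

A correction is *regular* if $(r_j,y_j)\ne0$ or $r_j=0$; otherwise it *breaks down*. A basis is regular if all its corrections are. The *positive* and *negative indices* are the dimensions of the spectral subspaces of $V^{(0)}-A^{-1}$ for $(0,\infty)$ and $(-\infty,0)$. One index is finite exactly when this operator is semidefinite up to finite rank.

Replacing the inner product by $(x,Ay)$ replaces $A$ by $I$ and $V_j$ by $V_jA$. It leaves the iterates, residuals, denominators, and indices unchanged. **In the next section and in all proofs, this change has been made, so that $A=I$.** The algorithm then reads

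$$r_j=D_{j-1}\sigma_j,\qquad D_j=D_{j-1}-\frac{r_j\otimes r_j}{(r_j,\sigma_j)},\qquad e^{n+1}=\left(I-\Pi_{V^{(n)}e^n}\right)e^n\tag{2}$$

## PROPERTIES OF THE METRICS

The first theorem expresses the known description of repeated rank-one corrections by a Schur complement (compare ref. 13).

**Theorem 1:** If the first $j$ corrections are regular, then $H=S_j+S_j^\circ$, $D_j=0$ on $S_j$, and $D_j=D$ on $S_j^\circ$.

**Proof:** By equations (2), $D_j\sigma_j=0$. If $D_{j-1}x=0$, then $(r_j,x)=0$ and so $D_jx=0$. Hence $D_j$ vanishes on $S_j$ by induction.

For each $x$ there is a scalar $t$ with $D_jx=D_{j-1}(x-t\sigma_j)$. By induction, $D_jx=Dx'$ for some $x'\in x+S_j$. The range of $D_j$ is orthogonal to $S_j$, so $x'\in S_j^\circ$.

The same representation gives $r_i\in DS_i$ for $i\le j$. Therefore none of the first $j$ corrections affects a vector of $S_j^\circ$. ∎

**Corollary 1:** Replacing each $\sigma_j$ of a regular basis by an element of $t_j\sigma_j+S_{j-1}$, with $t_j\neq0$, multiplies $r_j$ by $t_j$ and the denominator by $t_j^2$. The metrics are unchanged.

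Call a finite-dimensional subspace $S$ *nondegenerate* if $S\cap S^\circ=\{0\}$. Then $H=S\oplus S^\circ$. Let $D_S$ be the operator equal to $0$ on $S$ and to $D$ on $S^\circ$. If $x'$ is the component of $x$ in $S^\circ$, then $(x,D_Sx)=(x',Dx')$. Thus $D_S$ lies between $0$ and $D$ when $D$ is semidefinite.

If $\omega\in S^\circ$ and $(\omega,D\omega)\ne0$, then $S+\operatorname{span}\omega$ is nondegenerate and

$$D_{S+\operatorname{span}\omega}=D_S-\frac{D\omega\otimes D\omega}{(\omega,D\omega)}\tag{3}$$

Indeed, the two sides agree on $S$, on $\omega$, and on $(S+\operatorname{span}\omega)^\circ$.

**Corollary 2:** If every $S_j$ is nondegenerate, then no denominator vanishes and $D_j=D_{S_j}$.

**Proof:** By induction, the $j$th denominator is $(\sigma',D\sigma')$, where $\sigma'$ is the component of $\sigma_j$ in $S_{j-1}^\circ$. If it were zero, $\sigma'$ would be a nonzero element of $S_j\cap S_j^\circ$. ∎

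The next result identifies a metric without carrying out the corrections.

**Theorem 2:** Let $D$ be injective on a finite-dimensional subspace $S$. Suppose that $W$ is self-adjoint, $W=I$ on $S$, and $\operatorname{rank}(V_0-W)\le\dim S$. Then $S$ is nondegenerate and $W=I+D_S$.

**Proof:** The operator $Z=V_0-W$ equals $D$ on $S$, so its range is exactly $DS$. Since $Z$ is self-adjoint, it vanishes on $(DS)^\perp=S^\circ$. For $\sigma\in S\cap S^\circ$ this gives $D\sigma=Z\sigma=0$, and hence $\sigma=0$. Finally, $W-I$ equals $0$ on $S$ and $D$ on $S^\circ$. ∎

## CONVERGENCE RESULTS

Let $\rho$ denote the essential spectral radius of $V^{(0)}A-I$.

**Theorem 3:** Suppose that one index is finite and the basis is regular. Then $V^{(n)}x\to A^{-1}x$ for all $x$, and from every starting point

$$\|e^{n+1}\|_A\le\bigl(q+o(1)\bigr)\|e^n\|_A$$

Here $q=\rho/(2+\rho)$ if the negative index is finite, and $q=\rho/(2-\rho)$ if the positive index is finite. In both cases $q<1$.

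**Proof:** Let the negative index be $k<\infty$. Negative definiteness on the span of $k$ independent vectors survives small changes in those vectors. Hence some $S_N$ contains a $k$-dimensional subspace on which the form $(x,Dx)$ is negative definite. The form is nonnegative on $S_N^\circ$, since otherwise the index would exceed $k$. Theorem 1 now gives $D_N\ge0$.

For $j\ge N$, equations (2) and the Cauchy–Schwarz inequality give $0\le D_j\le D_N$. Since $D_j=Q_jD_jQ_j$,

$$\limsup\|D_j\|\le\limsup\|Q_jD_NQ_j\|\le\rho$$

The last inequality holds because $D_N-D$ has finite rank and $\|Q_jKQ_j\|\to0$ for every compact $K$. It follows that $\|D_jx\|\le\|D_j\|\,\|Q_jx\|\to0$, and that eventually $I\le V_j\le(1+\rho+o(1))I$.

If the positive index is finite, the same argument applied to $-D$ gives $(1-\rho-o(1))I\le V_j\le I$ eventually. In this case $\rho<1$, because the positive part of $D$ has finite rank and $I+D$ is strongly positive.

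When $mI\le V^{(n)}\le MI$ with $m>0$, the step size $2/(m+M)$ multiplies the norm of the error by at most $(M-m)/(M+m)$. The exact line search does at least as well. ∎

If $D$ is semidefinite, so is every $D_j$, and every basis is regular. Theorem 3 therefore contains the ordered case of reference 1. It also gives superlinear convergence when $D$ is compact. The next theorem shows that its rate cannot be lowered.

**Theorem 4:** Let $V^{(0)}=\gamma A^{-1}$ with $\gamma>0$ and $\gamma\ne1$. For every basis and every $p$, there is a starting point for which

$$\frac{\|e^{n+1}\|_A}{\|e^n\|_A}\to\frac{|\gamma-1|}{\gamma+1}=q$$

**Proof:** By theorem 1, $V^{(n)}=I+(\gamma-1)Q_{np}$. Put $t_n=\|Q_{np}e^n\|^2/\|(I-Q_{np})e^n\|^2$. The step size is $(1+\gamma t_n)/(1+\gamma^2t_n)$. The step multiplies each of the two components by a nonzero scalar, changes their squared ratio to $t_n'=1/(\gamma^2t_n)$, and gives

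$$\frac{\|e^{n+1}\|^2}{\|e^n\|^2}=\frac{(\gamma-1)^2t_n}{(1+t_n)(1+\gamma^2t_n)}$$

It suffices to arrange that $t_n=n/(\gamma(n+1))$.

Let $\theta_n=1-\|Q_{(n+1)p}e^1\|^2/\|Q_{np}e^1\|^2$. Since $Q_{np}e^{n+1}$ is a multiple of $Q_{np}e^1$,

$$t_{n+1}=\frac{(1-\theta_n)t_n'}{1+\theta_nt_n'}$$

The desired sequence thus requires $\theta_n=(t_n'-t_{n+1})/(t_n'(1+t_{n+1}))$. These numbers lie in $(0,1)$ and exceed a positive multiple of $1/n$. Hence $t_1\prod_{k<n}(1-\theta_k)$ decreases to zero and can be prescribed as $\|Q_{np}e^1\|^2$. Taking $\|(I-Q_p)e^1\|=1$ completes the construction. ∎

**Theorem 5:** If the basis is regular and $0\le V^{(n)}\le\beta I$ for all $n$, then $x^n\to\tilde x$ weakly from every starting point.

**Proof:** If $0\le V\le\beta I$, then $\|Ve\|^2\le\beta(e,Ve)$. Equations (2) give

$$\|e^n\|^2-\|e^{n+1}\|^2\ge\beta^{-2}\|V^{(n)}e^n\|^2$$

so $V^{(n)}e^n\to0$. For fixed $j$ and $np\ge j$, theorem 1 gives $(e^n,\sigma_j)=(V^{(n)}e^n,\sigma_j)\to0$. The errors are bounded and the $\sigma_j$ have dense span. ∎

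The index condition of theorem 3 is now shown to be necessary for each individual pair $A$, $V^{(0)}$.

**Theorem 6:** Suppose that both indices are infinite. Let $p\ge1$ and $\varepsilon>0$, and let $x^1$ satisfy $V^{(0)}g(x^1)\ne A^{-1}g(x^1)$. Then there is an orthonormal basis for which no denominator vanishes, $V^{(n)}\ge\alpha I$ for a fixed $\alpha>0$, and

$$\sum_n\|x^{n+1}-x^n\|_A\le\varepsilon$$

**Proof:** By corollary 2, it suffices to construct nested nondegenerate subspaces $S_j$, of dimension $j$ and with dense union, that produce this behavior. They can afterward be given a basis that is orthonormal in the original inner product.

Let $H_+$ and $H_-$ be the spectral subspaces of $D$ for $[0,\infty)$ and $(-\infty,0)$, and let $N=\ker D$. Call a finite-dimensional subspace $U$ *split* if $U=(U\cap H_+)+(U\cap H_-)$ and $U\cap N=\{0\}$. A split subspace is nondegenerate, and $D_U$ is formed separately in $H_+$ and $H_-$. Hence

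$$I+D_U\ge mI,\qquad m=\min\{1,\ \min\operatorname{spec}V_0\}\tag{4}$$

The construction proceeds in stages $k=0,1,\dots$. Stage $k$ begins with a chain of at most four nondegenerate subspaces $U$ that satisfy inequality (4). The largest, $T_k$, is split, and the current error $e$ lies outside $T_k+N$. For $k=0$ the chain consists of $\{0\}$ alone, and $e^1\notin N$ by hypothesis. The stage selects one vector $\omega$ and takes the subspaces $U+\operatorname{span}\omega$, in order, as the next $S_j$.

*Choice of $\omega$.* Because $e\notin T_k+N$, there is $c\in T_k^\circ$ with $(Dc,e)=1$. Because both indices are infinite, there are $h_\pm\in H_\pm$ such that $(h_\pm,Dh_\pm)=\pm1$ and $Dh_\pm$ is orthogonal to $T_k$, $e$, and $c$. For small $\delta>0$ set

$$\omega=h_++\bigl(1+\delta^2+\delta^2(c,Dc)\bigr)^{1/2}h_-+\delta c,\qquad w=D\omega/\delta$$

Then $\omega\in T_k^\circ$, $(\omega,D\omega)=-\delta^2$, and $(w,e)=1$. Also $\|w\|\to\infty$ as $\delta\to0$. By equation (3), each metric of this stage has the form

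$$V=R+w\otimes w$$

where $R=I+D_U\ge mI$ does not depend on $\delta$.

*The line searches.* At most four occur in the stage. Suppose that one starts from an error $\bar e$ such that, as $\delta\to0$, $\bar e\to e$ and $t=(w,\bar e)$ has a finite nonzero limit. This holds for the first search. The step has length

$$\frac{(\bar e,R\bar e)+t^2}{\|R\bar e+tw\|}\to0$$

The new error $\bar e'$ is orthogonal to $V\bar e$, so

$$t\,(w,\bar e')=-(\bar e',R\bar e)\to-(e,Re)<0$$

Thus $\bar e'$ satisfies the same supposition. For small $\delta$, the steps of the stage therefore have total length at most $2^{-k-1}\varepsilon$.

*The next chain.* Let $e'$ be the error at the end of the stage, and let $\omega_\pm$ be the components of $\omega$ in $H_\pm$. A basis of $T_k$, together with $h_+$, $h_-$, and $e$, is independent modulo $N$, as pairing with $Dh_\pm$ shows. For small $\delta$ the same holds with $\omega_+$, $\omega_-$, and $e'$. Fix $\delta$ to meet both requirements.

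Choose successively $z_+\in H_+$ and $z_-\in H_-$ so as to preserve this independence. Each choice excludes only a proper closed subspace of $H_\pm$. Hence $z_\pm$ can be taken within $1/(k+1)$ of the $k$th term of a fixed dense sequence in $H_\pm$.

The next chain starts with $T_k+\operatorname{span}\omega$ and adjoins $\omega_+$, $z_+$, and $z_-$ in turn. Its first member is the last $S_j$ constructed and satisfies inequality (4). The other three are split, and the largest, $T_{k+1}$, satisfies $e'\notin T_{k+1}+N$. The induction therefore continues. The vectors $z_\pm$ make the union of the $S_j$ dense. ∎

The starting points excluded in theorem 6 are solved in one cycle, since $De^1=0$ implies $D_pe^1=0$.

**Corollary:** For given $A$, $V^{(0)}$, and $p$, the following statements are equivalent.

(a) At least one index is finite.

(b) For every regular basis, $V^{(n)}\to A^{-1}$ pointwise.

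(c) For every regular basis and every starting point, $x^n\to\tilde x$.

**Proof:** Theorem 3 shows that (a) implies (b) and (c). If (a) fails, theorem 6 with $\varepsilon<\|e^1\|_A$ gives iterates that converge to a point other than $\tilde x$, so (c) fails. By theorem 5 the metrics of that run are unbounded, so (b) fails by the uniform boundedness principle. ∎

## AN EXAMPLE WITH CONVERGENT METRICS

In theorem 6 the metrics are unbounded and the basis depends on the starting point. The following example has neither feature. A *Lipschitz hypersurface* means the graph of a real Lipschitz function over a closed hyperplane.

**Theorem 7:** Let $A$ and the basis be arbitrary, and let $p\ge2$ and $0<\varepsilon<1$. There are $\nu_0>0$ and initial metrics $V^{(0)}$, depending on $\nu\in[0,\nu_0]$, with the following properties.

(a) No denominator vanishes, and

$$(1-\varepsilon)A^{-1}\le V^{(0)}\le(1+\varepsilon)A^{-1},\qquad 0\le V^{(n)}\le(1+\varepsilon)A^{-1}$$

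The metrics converge pointwise to $A^{-1}$, and the iterates converge weakly to $\tilde x$ from every starting point. If the basis is orthogonal, the safeguard $|(r_j,y_j)|\ge c\|r_j\|\|y_j\|$ holds for some $c>0$ and all $j$.

(b) For $\nu=0$, each $V^{(n)}$ with $n\ge1$ has a one-dimensional null space. The algorithm stalls from every starting point outside a Lipschitz hypersurface.

(c) For $\nu>0$, each $V^{(n)}$ is strongly positive, and the algorithm stalls from a nonempty open set of starting points. If $x^1$ is drawn from any fixed Gaussian measure with full support, the probability of stalling tends to $1$ as $\nu\to0$.

**Proof:** The metrics will be close to projections whose null lines turn through square-summable angles. The letter $C$ denotes absolute constants.

**Step 1. A slowly turning sequence.** On $\ell^2$, indexed from $1$, define

$$T_{jk}=\frac{1}{\sqrt2\,\pi\,(j-k+\frac14)}$$

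This is the Toeplitz matrix of the function $e^{-i(\theta-\pi)/4}$ on $(0,2\pi)$, which has modulus $1$ and real part at least $1/\sqrt2$. Hence $\|T\|\le1$ and $(x,Tx)\ge\|x\|^2/\sqrt2$. Every leading section of $T$ thus has an inverse of norm at most $\sqrt2$.

Put $a_m=\prod_{i=1}^m(1+\frac1{4i})\asymp(m+1)^{1/4}$ for $m\ge0$, and $a_m=0$ for $m<0$. For $n\ge1$ define

$$u_n(j)=\frac{\prod_{i=1}^{n-1}(j-i)}{\prod_{k=0}^{n-1}(j-k+\frac14)}=\frac{a_{j-n}}{j\,a_j}$$

This sequence vanishes for $j<n$. As a rational function of $j$, it has residue $a_{n-1}$ at $-\frac14$. Since $u_1(j)=1/(j+\frac14)$, partial fractions give

$$u_n/a_{n-1}=u_1-T\zeta_n\tag{5}$$

with $\zeta_n$ supported on the coordinates below $n$.

For $m\ge0$, $a_m-a_{m-1}=a_m/(4m+1)\asymp(m+1)^{-3/4}$. Consequently $u_n(n)\asymp n^{-5/4}$ and

$$\|u_n\|^2\asymp\sum_{m\ge0}\frac{(m+1)^{1/2}}{(n+m)^{5/2}}\asymp n^{-1},\qquad \|u_n-u_{n+1}\|^2\asymp\sum_{m\ge0}\frac{(m+1)^{-3/2}}{(n+m)^{5/2}}\asymp n^{-5/2}$$

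Let $s_n$ and $c_n$ be the sine and cosine of the angle between $u_n$ and $u_{n+1}$. Since $u_{n+1}(n)=0$, the distance $s_n\|u_n\|$ from $u_n$ to the span of $u_{n+1}$ lies between $u_n(n)$ and $\|u_n-u_{n+1}\|$. Therefore

$$s_n\asymp n^{-3/4},\qquad \sum s_n^2<\infty\tag{6}$$

Each $c_n$ is positive. Set $s_0=1$ and fix an absolute constant $L\ge1$ such that $c_n\ge1/L$ and $1/L\le s_n/s_{n-1}\le L$ for all $n\ge1$. Put $\eta=1/(26L^3)$.

Also let $z_k$ be the vector supported on the first $k$ coordinates such that $z_k(k)=1$ and $T^*z_k$ vanishes below coordinate $k$. The bound on the sections gives $\|z_k\|\le2$. By equation (5),

$$b_k:=(z_k,u_1)=u_k(k)/a_{k-1}\in(0,1]$$

**Step 2. The operators.** Work in the direct sum of $\mathbb R^p$ and $p$ copies of $\ell^2$. Let $F_0=\{0\}$. For $n\ge1$, let $F_n$ consist of $\mathbb R^p$ and the coordinates below $n$ in each copy, so that $\dim F_n=np$.

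For $0<\delta\le1/12$, $0\le\nu\le1$, and a unit vector $\xi_0\in\mathbb R^p$, define

$$E(\xi;x_1,\dots,x_p)=\delta\,(-\xi;\ Tx_2,\ T^*x_1,\ -x_3,\dots,-x_p)$$

$$f=\Bigl(\xi_0;\ u_1,\ -\nu\delta\sum_{k\ge1}2^{-k}T^*z_k,\ 0,\dots,0\Bigr),\qquad \lambda_0=\frac1\delta+2\nu\sum_{k\ge1}2^{-k}b_k$$

The operator $E$ is self-adjoint. Let $K_n$ be the inverse of its compression to $F_n$, extended by zero on $F_n^\perp$, so that $\|K_n\|\le\sqrt2/\delta$. Put

$$E_n=E-EK_nE,\qquad f_n=f-EK_nf,\qquad \lambda_n=\lambda_0+(f,K_nf)$$

For $n\ge1$, step 1 gives

$$K_nf=\Bigl(-\xi_0/\delta;\ -\nu\sum_{k<n}2^{-k}z_k,\ \zeta_n/\delta,\ 0,\dots,0\Bigr)$$

The first two copies of $\ell^2$ each contribute $-\nu\sum_{k<n}2^{-k}b_k$ to $(f,K_nf)$. Hence

$$f_n=\Bigl(0;\ \frac{u_n}{a_{n-1}},\ -\nu\delta\sum_{k\ge n}2^{-k}T^*z_k,\ 0,\dots,0\Bigr),\qquad \lambda_n=2\nu\sum_{k\ge n}2^{-k}b_k\tag{7}$$

Since $\|E_n\|\le3\delta$, the operator $G_n=(I+E_n)^{-1}$ satisfies $\|G_n-I\|\le4\delta$. For $n\ge0$ define

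$$W_n=W_n^\nu=G_n-\frac{G_nf_n\otimes G_nf_n}{\lambda_n+(f_n,G_nf_n)}\tag{8}$$

By the Cauchy–Schwarz inequality, $0\le W_n\le(1+4\delta)I$, and $W_n$ is strongly positive when $\lambda_n>0$. Because $\lambda_0\ge1/\delta$, also $\|W_0-I\|\le C\delta$.

For $n\ge1$, let $v_n$ be $u_n/\|u_n\|$ placed in the first copy of $\ell^2$, and let $P_n=I-v_n\otimes v_n$. Equations (7) and (8) give $W_n^0v_n=0$ and $\|W_n^0-P_n\|\le C\delta$. Take $\delta$ small enough that the operators $W_n$ satisfy the bounds in (a) and

$$\|W_n^0-P_n\|\le\eta\tag{9}$$

To compare different values of $\nu$, divide $f_n$ in equation (8) by $\|u_n\|/a_{n-1}\asymp n^{-3/4}$, and divide $\lambda_n$ by the square of that number. The denominator is then at least $2/3$. Equations (6) and (7) yield

$$\|W_n^\nu-W_n^0\|\le C\nu\, n^{3/2}2^{-n}\le C\nu s_n^3\qquad(n\ge1)\tag{10}$$

Likewise $\|W_0^\nu-W_0^0\|\le C\nu$.

**Step 3. The algorithm generates these operators.** Take $V^{(0)}=W_0$. The operator $W_n$ is the upper left block of the inverse of

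$$M_n=\begin{pmatrix}I+E_n&f_n\\ f_n^*&-\lambda_n\end{pmatrix}=M_0-\begin{pmatrix}E\\ f^*\end{pmatrix}K_n\begin{pmatrix}E&f\end{pmatrix}$$

Thus $\operatorname{rank}(W_0-W_n)\le np$. For $\sigma\in F_n$, $K_nE\sigma=\sigma$. Hence $M_n$ fixes $(\sigma,0)$, and $W_n\sigma=\sigma$.

Suppose that $\sigma\in F_n$ and $W_0\sigma=\sigma$. Then $E\sigma+tf=0$ for some scalar $t$. Applying $I-EK_n$ gives $tf_n=0$, so $t=0$ and $\sigma=K_nE\sigma=0$. Thus $D=W_0-I$ is injective on $F_n$. By theorem 2, $F_n$ is nondegenerate and

$$W_n=I+D_{F_n}\tag{11}$$

First let $\nu=0$. In $B_n=F_{n+1}\cap F_n^\perp$, choose an orthonormal basis of eigenvectors of the compression of $W_n-I$, and use these vectors in cycle $n+1$. The eigenvalues are nonzero because $F_{n+1}$ is nondegenerate. If $V^{(n)}=W_n$, the residuals of this cycle are $(W_n-I)\sigma_j$ and the denominators are the eigenvalues. Theorem 1 and equation (11) then give $V^{(n+1)}=W_{n+1}$.

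These denominators are bounded away from zero. The inverse of the compression of $E_n$ to $B_n$ is a block of $K_{n+1}$, so that compression has eigenvalues of modulus at least $\delta/\sqrt2$. Moreover, $G_n-I=-E_n+O(\delta^2)$, and the component of $G_nv_n$ in $B_n$ has norm at most $4\delta+Cn^{-3/4}$. With $\delta$ fixed sufficiently small, all but finitely many denominators therefore have modulus at least $\delta/2$.

By inequality (10), there is $\nu_0>0$ such that for $\nu\le\nu_0$ the same $p$ corrections, started from $W_n^\nu$, have bounded residuals and denominators bounded away from zero, uniformly in $n$. Theorem 1 and equation (11) again give $V^{(n)}=W_n^\nu$ by induction.

Now orthonormalize the given basis of $H$ in the inner product $(x,Ay)$, and identify the result isometrically with the basis just chosen. This identification does not depend on $\nu$. By corollary 1, the given basis generates the same metrics. If it is orthogonal in the original inner product, then $\operatorname{dist}(\sigma_j,S_{j-1})/\|\sigma_j\|$ is bounded below in the $A$-norm, and corollary 1 gives the safeguard.

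The metrics are bounded and equal $I$ on $F_n$, so they converge pointwise to $I$. Theorem 5 completes part (a).

**Step 4. An invariant family of cones.** Let $\nu=0$, and write $e=av_n+w$ with $w\perp v_n$. Put $Z=W_n^0-P_n$. The line search of cycle $n$ sends $e$ to $av_n+\Psi(w)$, where

$$\Psi(w)=(I-\Pi_{w+Zw})w=-(I-\Pi_{w+Zw})Zw$$

is orthogonal to $v_n$. For nonzero $y$ and $y'$,

$$\|\Pi_y-\Pi_{y'}\|\le\|y-y'\|/\|y'\|\tag{12}$$

Together with inequality (9), this gives

$$\|\Psi(w)-\Psi(w')\|\le\Bigl(\eta+\eta\,\frac{1+\eta}{1-\eta}\Bigr)\|w-w'\|\le3\eta\|w-w'\|\tag{13}$$

The bound also holds when $w$ or $w'$ is zero.

Write $X_n(x)=|(x,v_n)|$ and $Y_n(x)=\|P_nx\|$, and define the nonempty open cones

$$\mathcal C_n=\{x:\ \tfrac14s_{n-1}X_n(x)<Y_n(x)<4Ls_{n-1}X_n(x)\}$$

*Claim.* Let $x\ne0$ satisfy $Y_n(x)\le4Ls_{n-1}X_n(x)$. Suppose that $x'=(x,v_n)v_n+\psi+\chi$, where

$$\psi\perp v_n,\qquad\|\psi\|\le3\eta Y_n(x),\qquad\|\chi\|\le\eta s_n^2X_n(x)$$

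Then $x'\in\mathcal C_{n+1}$ and $X_{n+1}(x')\ge c_n(1-s_n^2/2)X_n(x)$.

To verify the claim, abbreviate $X=X_n(x)$. Then $\|\psi\|\le12L^2\eta s_nX$ and $|(\psi,v_{n+1})|\le s_n\|\psi\|$. Since $13L^2\eta=1/(2L)\le c_n/2$,

$$|X_{n+1}(x')-c_nX|\le\tfrac12c_ns_n^2X,\qquad |Y_{n+1}(x')-s_nX|\le\tfrac12s_nX$$

The first inequality gives the stated lower bound. Together they give $s_n/3\le Y_{n+1}(x')/X_{n+1}(x')\le3Ls_n$, which proves the claim.

By relations (6), $\prod c_n(1-s_n^2/2)>0$. A sequence to which the claim applies at every step from some point onward therefore stays bounded away from zero.

**Step 5. Stalling.** Let $\nu=0$. By inequality (13), the difference of two error sequences evolves as in the claim, with $\chi=0$. If both sequences tend to zero, their initial difference $x$ must consequently satisfy $X_1(x)\le Y_1(x)/(4L)$.

The initial errors that lead to convergence thus form the graph of a function with Lipschitz constant at most $1/4$ on a subset of $v_1^\perp$. Such a function extends to all of $v_1^\perp$ with the same constant. This proves part (b).

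Next let $\nu>0$ and $e\in\mathcal C_n$. Then $\|W_n^0e\|\ge s_nX_n(e)/(8L)$ and $\|e\|\le5LX_n(e)$. By inequalities (10) and (12), the line searches with $W_n^\nu$ and $W_n^0$ give results that differ by at most $C\nu s_n^2X_n(e)$. Reduce $\nu_0$ so that $C\nu_0\le\eta$. The claim then shows that any run with $e^n\in\mathcal C_n$ for some $n$ stalls. In particular, the algorithm stalls whenever $e^1\in\mathcal C_1$.

It remains to prove the statement about probability. Consider a run with $\nu=0$ for which $\|e^n\|\to\ell>0$, and abbreviate $Y_n=Y_n(e^n)$. Inequality (13) gives $Y_{n+1}\le s_n\|e^n\|+3\eta Y_n$, and therefore

$$\frac{Y_{n+1}}{s_n}\le\|e^n\|+\frac12\,\frac{Y_n}{s_{n-1}}$$

Hence $\limsup Y_n/s_{n-1}\le2\ell$ and $X_n(e^n)\to\ell$. By the claim, $e^k\in\mathcal C_k$ for some $k$. If no search direction of this run is zero, then $e^k$ depends continuously on $\nu$ at $\nu=0$. Since $\mathcal C_k$ is open, the same starting point stalls for all sufficiently small $\nu$.

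This argument applies to almost every starting point. A Gaussian measure with full support has a dense Cameron–Martin space, and its conditional measures on lines parallel to a nonzero vector of that space have densities (ref. 14). A Borel set that meets each such line in finitely many points is therefore null. There are two exceptional sets to consider:

- The hypersurface in part (b) meets each line with direction near $v_1$ at most once.
- To locate zero search directions, clear denominators by using the maps $x\mapsto\|W_n^0x\|^2x-(x,W_n^0x)W_n^0x$. The resulting iterates $\hat e^n$ are positive multiples of $e^n$ up to the first zero direction. Each $\|W_n^0\hat e^n\|^2$ is a continuous homogeneous polynomial in $e^1$ that does not vanish on $\mathcal C_1$. It therefore has finitely many zeros on each line with direction in $\mathcal C_1$.

Both exceptional sets are null, the second as a countable union of null sets. Fatou's lemma completes part (c). ∎

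**Corollary:** Let $H=\ell^2$, $V^{(0)}=I$, and $p\ge2$, and let $\sigma_j$ be a nonzero multiple of the $j$th coordinate vector. For every $\varepsilon>0$ there is $A$ with $\|A-I\|\le\varepsilon$ such that the metrics are strongly positive, uniformly bounded, and pointwise convergent to $A^{-1}$, while the algorithm stalls from a nonempty open set.

**Proof:** Fix $\nu\in(0,\nu_0]$ in the construction and use the inner product $(x,W_0^{-1}y)$. The Hessian becomes $W_0$ and the initial metric becomes $I$. Orthonormalize the basis in this inner product and apply corollary 1. ∎

The choice of $T$ matters. If $T$ were the identity, the vectors $f_n$ for $\nu=0$ would be the successive tails of a single sequence. The product of the cosines would then telescope to zero, and step 4 would give no lower bound.

## CONCLUDING REMARKS

For strongly positive quadratic functionals, the ordering hypothesis of reference 1 can be weakened by an operator of finite rank, and no further if convergence is required for every regular basis and every starting point. In infinite dimensions and for $p\ge2$, norm convergence is not ensured even by the combination of an arbitrarily accurate initial metric, denominators bounded away from zero, and bounded positive definite metrics that converge pointwise to $A^{-1}$.

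The examples depend on a careful choice of the basis (theorem 6) or of the initial metric (theorem 7). Whether stalling can persist on an open set of initial metrics is not settled here, nor is the case $p=1$ of theorem 7.

## REFERENCES

1. Straeter, T. A.: A Parallel Variable Metric Optimization Algorithm. NASA TN D-7329, 1973.
2. Van Laarhoven, P. J. M.: Parallel Variable Metric Algorithms for Unconstrained Optimization. Math. Programming, vol. 33, 1985, pp. 68–81.
3. Byrd, R. H.; Schnabel, R. B.; and Shultz, G. A.: Parallel Quasi-Newton Methods for Unconstrained Optimization. Math. Programming, vol. 42, 1988, pp. 273–306.
4. Conn, A. R.; Gould, N. I. M.; and Toint, Ph. L.: Convergence of Quasi-Newton Matrices Generated by the Symmetric Rank One Update. Math. Programming, vol. 50, 1991, pp. 177–195.
5. Rodomanov, A.; and Nesterov, Yu.: Greedy Quasi-Newton Methods With Explicit Superlinear Convergence. arXiv:2002.00657, 2020.
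6. Liu, C.; Chen, C.; and Luo, L.: Symmetric Rank-$k$ Methods. arXiv:2303.16188, 2023.
7. Stoer, J.: Two Examples on the Convergence of Certain Rank-2 Minimization Methods for Quadratic Functionals in Hilbert Space. Linear Algebra Appl., vol. 28, 1979, pp. 217–222.
8. Griewank, A.: The Local Convergence of Broyden-Like Methods on Lipschitzian Problems in Hilbert Spaces. SIAM J. Numer. Anal., vol. 24, 1987, pp. 684–705.
9. Gohberg, I. C.; and Fel'dman, I. A.: Convolution Equations and Projection Methods for Their Solution. Amer. Math. Soc., 1974.
10. Bognár, J.: Indefinite Inner Product Spaces. Springer-Verlag, 1974.
11. Hundal, H. S.: An Alternating Projection That Does Not Converge in Norm. Nonlinear Anal., vol. 57, 2004, pp. 35–61.
12. Babenko, K. I.: On Conjugate Functions. Dokl. Akad. Nauk SSSR, vol. 62, 1948, pp. 157–160.
13. Byrd, R. H.; Nocedal, J.; and Schnabel, R. B.: Representations of Quasi-Newton Matrices and Their Use in Limited Memory Methods. Math. Programming, vol. 63, 1994, pp. 129–156.
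14. Bogachev, V. I.: Gaussian Measures. Amer. Math. Soc., 1998.
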